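\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QM}{\mathrm{QM}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\kR}{\kappa_{\R}}
\newcommand{\kC}{\kappa_{\C}}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Smallest block size for the matrix Moment-SOS hierarchy]
{The smallest block size that preserves the Moment-SOS hierarchy of a polynomial matrix inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C22, 90C23, 14P10, 13J30}
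\keywords{polynomial matrix inequality, Moment-SOS hierarchy, finite convergence, scalarization, quadratic module}

\begin{abstract}
We ask how far a polynomial matrix inequality $G(x)\succeq 0$ with compact feasible set can be split into smaller ones without losing finite convergence of the Moment-SOS hierarchy for any objective. Under a nondegeneracy condition, the smallest block size equals the largest corank of $G$ on the \emph{complex} Zariski closure of the boundary. For a generic $m\times m$ matrix in $n$ variables, this is the largest $s\le m$ with $s(s+1)/2\le n$, whatever the shape of the feasible set. In particular, for $m\ge2$ a generic matrix inequality has a lossless scalarization if and only if $n\le 2$. If only objectives satisfying the standard optimality conditions are considered, the answer is instead the largest corank at a feasible point. We also obtain a criterion for the quadratic module of $G$ to be finitely generated.
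\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be an $m\times m$ symmetric matrix of real polynomials in $x=(x_1,\dots,x_n)$. For $f\in\R[x]$, consider the problem
\begin{equation}\label{pmo}
\left\{\begin{array}{rl}\min & f(x)\\ \mathit{s.t.} & G(x)\succeq 0,\end{array}\right.
\end{equation}
with optimal value $f_{\min}$. Throughout, the feasible set $S$ is nonempty and compact, and $\det G\not\equiv0$.

The set $S$ can be described in many ways, and each description has its own Moment-SOS hierarchy. Let $T=(T_1,\dots,T_N)$ be a tuple of symmetric polynomial matrices in $x$, and let $S(T)\subseteq\R^n$ be the set where all of them are positive semidefinite. We call $T$ a \emph{description} of $S$ if $S(T)=S$. Its \emph{block size} is the largest size of a $T_j$. With $T_0=1$, the quadratic module of $T$ consists of the finite sums
\begin{equation}\label{qm}
\QM[T]=\Big\{\sum_{j=0}^N\sum_i r_{ij}^TT_jr_{ij}\ :\ r_{ij}\text{ real polynomial vectors}\Big\}.
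\end{equation}
The truncation $\QM[T]_{2k}$ is obtained by requiring $2\deg r_{ij}+\deg T_j\le 2k$. The hierarchy of \cite{HL06,Las01,SH06} computes the lower bounds
\[
f_k(T)=\sup\{\gamma : f-\gamma\in\QM[T]_{2k}\},\qquad k=1,2,\dots
\]
It has \emph{finite convergence} for $f$ if $f_k(T)=f_{\min}$ for some $k$.

For scalar constraints with an Archimedean quadratic module, Nie \cite{Nie14} derived finite convergence from the standard optimality conditions. Huang and Nie \cite{HN} proved the corresponding theorem for \eqref{pmo}. Their proof passes through a scalar description of $S$ that depends on $f$. Scalar descriptions that lie in $\QM[G]$ and do not depend on $f$ were given by Schm\"udgen \cite{Sch09} and Cimpri\v{c} \cite{Cim12}, and with degree bounds by Huang \cite{Hua24}. Together with a ball constraint, they suffice for asymptotic convergence.

Less is known about what scalarization does to finite convergence. It is observed in \cite{HN,HNWX} that the usual scalarizations can violate the optimality conditions at feasible points of corank two or more. Cimpri\v{c} \cite[Example~1]{Cim12} showed by a degree argument that $\QM[G]$ is not finitely generated for $G=\left[\begin{smallmatrix}x_1&1\\1&x_2\end{smallmatrix}\right]$, whose feasible set is unbounded.

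These observations suggest a question. Call a description $T$ \emph{lossless} if its hierarchy has finite convergence for every $f$ for which the hierarchy of $G$ has it.
\begin{center}
\emph{What is the smallest block size $\beta(G)$ of a lossless description?}
\end{center}
The number and the degrees of the blocks are unrestricted, but no variables may be added. To our knowledge this question has not been studied. The answer depends on points that need not be feasible, or even real.

\subsection{Real and complex coranks}

Write $\det G=g\,\tilde g$, where $g$ is the product, with multiplicities, of the irreducible factors in $\R[x]$ that vanish somewhere on $S$. Thus $\tilde g$ has no zero on $S$. Put
\[
\cH=\{z\in\C^n: g(z)=0\},\qquad
\kR=\max_{u\in S}\corank G(u),\qquad
\kC=\max_{z\in\cH}\corank G(z).
\]
The boundary of $S$ lies in $\cH$, and $1\le\kR\le\kC\le m$.

Let $F$ be a symmetric polynomial matrix and let $z\in\C^n$. Choose a matrix $E$, real if $z$ is real, whose $c$ columns are a basis of $\ker F(z)$. The \emph{kernel pencil} of $F$ at $z$ is the linear map
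\[
P_{F,z}:\C^n\to\cS^c(\C),\qquad P_{F,z}(h)=E^T\,\nabla F(z)[h]\,E .
\]
Here $\nabla F(z)[h]$ is the directional derivative and $\cS^c(\C)$ is the space of complex symmetric $c\times c$ matrices. The \emph{nondegeneracy condition} (NDC) holds at $z$ if $P_{G,z}$ is surjective. For $z\in S$ this is the usual condition of \cite{HN,Sha97}. We call $G$ \emph{nondegenerate} if the NDC holds at every point of $\cH$. In that case $\cH$ is the Zariski closure of the boundary of $S$, by Lemma~\ref{lem:X}(ii).

\subsection{Contributions}

The first result determines $\beta(G)$.

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(i)] There are a description $T$, consisting of $n$ blocks of size $\kC$ and one scalar polynomial, and an integer $k_1$, such that
\[
\QM[G]_{2k}\subseteq\QM[T]_{2k+2k_1}\quad\text{for all }k.
\]
\item[(ii)] Suppose $G$ is nondegenerate, and put
\[
k_0=(m-1)\max\{\deg G,7\}+\lceil\deg G/2\rceil .
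\]
For every description $T$ of block size less than $\kC$, there is $f\in\QM[G]_{2k_0}$ with
\[
f_{k_0}(G)=f_{\min}=0\qquad\text{and}\qquad f_k(T)<0\ \text{ for all }k .
\]
This remains true if finitely many Kronecker products of the blocks are added to $T$.
\end{itemize}
Hence $\beta(G)\le\kC$ always, and $\beta(G)=\kC$ if $G$ is nondegenerate.
\end{thm}

\begin{cor}\label{cor:generic}
Fix $m,n,d\ge1$. For all $G$ of degree at most $d$ outside a proper algebraic subset, if $S$ is nonempty and compact, then $G$ is nondegenerate and
\[
\beta(G)=\min\Big\{m,\ \Big\lfloor\frac{\sqrt{8n+1}-1}{2}\Big\rfloor\Big\}.
\]
\end{cor}

So for generic $G$ with $m\ge2$, scalar inequalities suffice exactly when $n\le2$. Blocks of size two, which are second order cone constraints, suffice when $n\le5$, however large $m$ is.

Call $f$ \emph{regular} if the NDC, strict complementarity and the second order sufficient condition hold at every minimizer of \eqref{pmo} (see Section~\ref{sec:opt}). These are the objectives covered by \cite{HN}. For them, only the feasible points matter.

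\begin{thm}\label{thm:real}
\begin{itemize}
\item[(i)] There is a description, consisting of $n$ blocks of size $\kR$ and one scalar polynomial, whose hierarchy has finite convergence for every regular $f$.
\item[(ii)] Suppose the NDC holds at some $u\in S$ with $\corank G(u)=\kR$. Then for every description of block size less than $\kR$, finite convergence fails for some regular $f\in\QM[G]$ with $f_{\min}=0$.
\end{itemize}
\end{thm}

The last result concerns generators of $\QM[G]$ itself.

\begin{thm}\label{thm:gen}
Suppose $\QM[G]$ is Archimedean and $\cH\cap\R^n$ is compact. Then $T$ in Theorem~\ref{thm:main}(i) can be chosen with $\QM[T]=\QM[G]$. If $G$ is also nondegenerate, then $\QM[G]$ is generated by finitely many scalar polynomials if and only if the complex hypersurface $\cH$ is nonsingular.
\end{thm}

The first two hypotheses hold, for instance, if the top degree part of $G$ is negative definite on $\R^n\setminus\{0\}$. The ``only if'' part does not need them.

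These results relate to earlier work as follows.
\begin{itemize}
\item Fawzi \cite{Faw19} (for $c=3$) and Averkov \cite{Ave19} showed that the cone of $c\times c$ positive semidefinite matrices has no lift with smaller blocks. Theorem~\ref{thm:real}(ii) is a local relative of this fact. Theorem~\ref{thm:main}(ii) has a different source, since it applies even when $S$ is a small smooth perturbation of a ball (Example~\ref{ex:ball}).
\item Real singular points are known to obstruct exactness of relaxations \cite{GN11}. Benoist \cite{Ben22} used curves with Zariski dense real points to obstruct sums of squares at nonreal points. We use the same principle, with a curve of prescribed tangent through a singular point of $\cH$.
\item The inequality $s(s+1)/2\le n$ is familiar from rank bounds in semidefinite programming \cite{NRS10,Pat98}. There it only bounds the corank at a feasible point. In Corollary~\ref{cor:generic} it gives the exact value of $\beta(G)$.
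\item The upper bounds use the parallel sum of matrices \cite{AD69} and partitions of unity with positive coefficients, as in \cite{KMS05,Sch06}. Theorem~\ref{thm:real}(i) also uses the theorem of Huang and Nie.
\end{itemize}

Section~\ref{sec:pre} collects background, and Section~\ref{sec:ex} gives examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\sigma(c)=c(c+1)/2$ and $\langle A,B\rangle=\operatorname{tr}(AB^T)$. Transposes of complex matrices involve no conjugation, and $\|x\|^2$ denotes the polynomial $x^Tx$. The adjugate of $A$ is $A^\sharp$. If the vectors $r_{ij}$ in \eqref{qm} are replaced by polynomial matrices with $\ell$ columns, the resulting set of $\ell\times\ell$ matrices is denoted by $\cS^\ell\QM[T]$. The module $\QM[T]$ is \emph{Archimedean} if it contains $R-\|x\|^2$ for some $R>0$. A \emph{pencil} is a linear map $P:\C^n\to\cS^c(\C)$, where $c=0$ is allowed. It has \emph{maximal rank at} $h$ if $\rank P(h)\ge\rank P(\xi)$ for all $\xi\in\C^n$.

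\subsection{Kernel pencils and optimality conditions}\label{sec:opt}

Let $F,z,E$ be as in the introduction. Complete $E$ to an invertible matrix $[E',E]$ and write
\[
[E',E]^TF\,[E',E]=\begin{bmatrix}F_1&F_2\\F_2^T&F_3\end{bmatrix}.
\]
Then $F_1(z)$ is invertible, $F_2(z)=0$ and $F_3(z)=0$. Put $D=F_3-F_2^TF_1^{-1}F_2$. Near $z$ we obtain an analytic congruence
\begin{equation}\label{normal}
F\sim\diag(F_1,D),\qquad D(z)=0,\qquad \nabla D(z)=P_{F,z}.
\end{equation}
If $z$ is real and $F(z)\succeq0$, all these matrices can be taken real, and $F_1\succ0$ near $z$. For $F=G$, the NDC says that $D$ is a submersion at $z$.

Suppose a polynomial vector $r$ satisfies $F(z)r(z)=0$, and write $r(z)=E\rho$. Then
\begin{equation}\label{grad}
\nabla(r^TFr)(z)[\xi]=\rho^TP_{F,z}(\xi)\rho\qquad(\xi\in\C^n).
\end{equation}

Now let $u$ be a minimizer of \eqref{pmo} at which the NDC holds, and let $E$ belong to $G(u)$. There is a unique $\Theta\succeq0$ with $\nabla f(u)[h]=\langle\Theta,P_{G,u}(h)\rangle$ for all $h$, and $\Lambda=E\Theta E^T$ is the Lagrange multiplier \cite{Sha97}. \emph{Strict complementarity} means $\Theta\succ0$. The \emph{second order sufficient condition} means
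\begin{equation}\label{sosc}
h^T\nabla^2\big(f-\langle\Lambda,G\rangle\big)(u)\,h
+2\big\langle\Lambda,\ \nabla G(u)[h]\,G(u)^\dagger\,\nabla G(u)[h]\big\rangle>0
\end{equation}
for all real $h\ne0$ with $P_{G,u}(h)=0$, where $\dagger$ denotes the Moore--Penrose inverse.

\begin{thm}[{Huang and Nie \cite[Theorem~1.1]{HN}}]\label{thm:HN}
If $\QM[G]$ is Archimedean and $f$ is regular, then $f-f_{\min}\in\QM[G]$.
\end{thm}

\subsection{Tools from real and complex algebraic geometry}

\begin{thm}\label{thm:pos}
\begin{itemize}
\item[(i)] \textup{(Schm\"udgen \cite{Sch91})} If $t\in\R[x]$ and $S(t)$ is compact, then every polynomial positive on $S(t)$ lies in $\QM[t]$. In particular, $\QM[t]$ is Archimedean.
\item[(ii)] \textup{(Scherer and Hol \cite{SH06})} If $\QM[T]$ is Archimedean, then every symmetric $\ell\times\ell$ polynomial matrix that is positive definite on $S(T)$ lies in $\cS^\ell\QM[T]$.
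\end{itemize}
\end{thm}

\begin{thm}[{Bertini, see \cite[Theorem~3.3.1]{Laz04}}]\label{thm:bertini}
Let $X$ be an irreducible complex variety, not necessarily complete, and let $\varphi:X\to\PP^M$ be a morphism. If $j<\dim\overline{\varphi(X)}$, then the preimage of a general linear subspace of codimension $j$ is irreducible.
\end{thm}

The next lemma is standard for scalar constraints.

\begin{lem}\label{lem:closed}
If $S$ has an interior point and $T$ is a description of $S$, then each $\QM[T]_{2k}$ is closed. Hence the hierarchy of $T$ has finite convergence for $f$ if and only if $f-f_{\min}\in\QM[T]$.
\end{lem}

\begin{proof}
Let $U\subseteq S$ be a ball. On the finite dimensional space of vectors $r$ allowed for $T_j$, the quadratic form $\int_Ur^TT_jr\,dx$ is positive semidefinite. Its null vectors satisfy $T_jr\equiv0$, so we may restrict $r$ to a complement of the null space. Then $\int_Up\,dx$ bounds the Gram matrices in any representation of $p\in\QM[T]_{2k}$. For a convergent sequence in $\QM[T]_{2k}$, the Gram matrices therefore have a convergent subsequence.
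\end{proof}

By closedness, the dual moment bounds equal $f_k(T)$ in this situation. So our negative results apply to them as well.

\section{Some examples}\label{sec:ex}

The first example shows the mechanism of Theorem~\ref{thm:main}(ii) and can be checked by hand.

\begin{exm}\label{ex:smooth}
Let $n=3$ and
\[
G=\begin{bmatrix}1-\|x\|^2&x_1\\x_1&2+x_2\end{bmatrix}.
\]
The set $S$ is the smooth convex body given by $\|x\|^2+x_1^2/(2+x_2)\le1$ and $x_2>-2$, and $\kR=1$. The polynomial $\det G$ is irreducible, since it is a nondegenerate conic in $(x_1,x_3)$ with coprime coefficients in $\C[x_2]$. At the nonreal point $z=(0,-2,\sqrt{-3})$ we have $G(z)=0$, so $\kC=2$.

For $|\theta|\le1/3$, let $v_\theta=(1,\theta)^T$ and
\[
f_\theta=v_\theta^TGv_\theta=1-\|x\|^2+2\theta x_1+\theta^2(2+x_2).
\]
The equations $Gv_\theta=0$ cut a sphere with a plane. They define an irreducible conic $Y_\theta\subseteq\cH$ that passes through $z$ and whose real points form a circle in $S$. So $f_\theta$ has minimum $0$, and the hierarchy of $G$ is exact at order one.

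Let $(t_1,\dots,t_N)$ be any scalar description of $S$, and let $t_0=1$. A polynomial vanishing on infinitely many $Y_\theta$ is a multiple of $\det G$. Thus, for all but finitely many $\theta$, each $t_j$ either is such a multiple or has finitely many zeros on $Y_\theta$. Fix such a $\theta$ and suppose $f_\theta=\sum_{i,j}r_{ij}^2t_j$.

If $t_j$ is a multiple of $\det G$, it vanishes to second order at $z$. Otherwise $r_{ij}$ vanishes on the circle, hence on $Y_\theta$, hence at $z$. In both cases $r_{ij}^2t_j$ has zero gradient at $z$. But $\partial f_\theta/\partial x_3(z)=-2\sqrt{-3}$. So for every scalar description, finite convergence fails for all but finitely many of the quadratics $f_\theta$.
\end{exm}

\begin{exm}\label{ex:ball}
Let $n\ge\sigma(m)$, and let $G$ be a small generic quadratic perturbation of
\[
\diag(1-\|x\|^2,\ 2-\|x\|^2,\ \dots,\ 2-\|x\|^2).
\]
Then $S$ is a smooth perturbation of the unit ball and $\kR=1$. By Theorem~\ref{thm:real}, one scalar description serves all regular objectives. By Corollary~\ref{cor:generic}, however, $\beta(G)=m$, so no reduction of the size is lossless.
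\end{exm}

\begin{exm}
Let $m\ge2$, and let $G$ have unit diagonal and independent variables above the diagonal, so that $S$ is the elliptope. Suppose $P_{G,z}$ is not surjective. Then some $\Lambda=E\Theta E^T\ne0$ is orthogonal to all derivatives of $G$, hence diagonal. This contradicts $G(z)\Lambda=0$. So $G$ is nondegenerate, and the all-ones matrix shows that $\beta(G)=\kC=\kR=m-1$.
\end{exm}

\begin{exm}
Nondegeneracy cannot be omitted from the lower bounds. For $G=(1-\|x\|^2)I_m$ we have $\kR=\kC=m$ and $\beta(G)=1$.
\end{exm}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Outline}

\noindent{\bf Step 1.} Where $\corank G\le s$, a perturbation of rank $s$ makes $G$ invertible. This writes a multiple of $G$ in terms of one $s\times s$ block and a remainder $GBG$. On $\cH$ it is enough to use $n$ such perturbations (Section~\ref{sec:blocks}).

\smallskip\noindent{\bf Step 2.} For $s=\kC$, Hilbert's Nullstellensatz removes the multiplier, which gives the upper bound. This is where complex points enter.

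\smallskip\noindent{\bf Step 3.} For the lower bound, take $z\in\cH$ of corank $\kC$. We find a direction $h$ at which the kernel pencil of $G$ drops rank while those of the smaller blocks do not. We then join $z$ to the boundary of $S$ by an irreducible curve in $\cH$ with tangent $h$ (Section~\ref{sec:curves}).

\smallskip\noindent{\bf Step 4.} A kernel vector $v$ of $G$ along this curve gives the objective $f=v^TGv$. Its gradient at $z$ is nonzero, whereas a certificate with smaller blocks would force it to vanish.

\subsection{Construction of small blocks}\label{sec:blocks}

For $W\in\R^{m\times s}$, define
\[
A=G+WW^T,\qquad\delta=\det A,\qquad C=\delta^2I_s-\delta\,W^TA^\sharp W .
\]
Substituting $G=A-WW^T$ and using $AA^\sharp=\delta I_m$, one obtains
\begin{align}
\delta^2G&=WCW^T+G\,(\delta A^\sharp)\,G,\label{id1}\\
C&=(\delta I_s-W^TA^\sharp W)^2+(A^\sharp W)^TG\,(A^\sharp W).\label{id2}
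\end{align}
By \eqref{id2}, $C\in\cS^s\QM[G]$, so $C\succeq0$ on $S$. On $S$ we also have $A\succeq0$. Hence $\delta A^\sharp$ is positive definite at the points of $S$ where $\delta\ne0$, and it is zero at the others.

\begin{lem}\label{lem:W}
Let $s\ge\kR$. There are $W_1,\dots,W_n\in\R^{m\times s}$ such that the polynomials $\delta_i=\det(G+W_iW_i^T)$ have no common zero on
\[
\cH_s=\{z\in\cH:\corank G(z)\le s\},
\]
and no common zero on $S$.
\end{lem}

\begin{proof}
For $z\in\cH_s$, the matrix $G(z)$ is congruent over $\C$ to $\diag(I,0)$ with a zero block of size at most $s$. So $W\mapsto\det(G(z)+WW^T)$ is a nonzero polynomial. Given finitely many points of $\cH_s$, some real $W$ therefore makes $\delta$ nonzero at all of them.

The set $\cH_s$ is Zariski open in $\cH$ and has dimension at most $n-1$. Choose $W_i$ so that $\delta_i$ is nonzero at a point of each irreducible component of the common zero set of $\delta_1,\dots,\delta_{i-1}$ in $\cH_s$. The dimension drops at each step, so this set is empty after $n$ steps. Finally, $S\cap\cH\subseteq\cH_s$, while on $S\setminus\cH$ we have $G\succ0$ and thus $\delta_i>0$.
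\end{proof}

We write $A_i$ and $C_i$ for the matrices that belong to $W_i$.

\begin{lem}\label{lem:t}
Let finitely many symmetric polynomial matrices be positive definite on $S$. There is $t\in\R[x]$ such that $t>0$ on $S$, the set $S(t)$ is compact, and all the matrices are positive definite on $S(t)$. Each of them then lies in $\cS^\ell\QM[t]$, where $\ell$ is its size.
\end{lem}

\begin{proof}
Let $U\supseteq S$ be the open set where all the matrices are positive definite, and choose $R$ with $\|x\|<R$ on $S$. By the Weierstrass theorem, some polynomial $p$ satisfies $|p|\le1/2$ on $S$ and $|p|>1$ on $\{\|x\|\le R\}\setminus U$. Put
\[
t=1-p^2-(\|x\|^2/R^2)^M .
\]
Then $S(t)\subseteq U\cap\{\|x\|\le R\}$, and $t>0$ on $S$ for large $M$. The last claim follows from Theorem~\ref{thm:pos}.
\end{proof}

\subsection{Pencils and curves}\label{sec:curves}

\begin{lem}\label{lem:pencil}
\begin{itemize}
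\item[(i)] If a pencil $P$ has maximal rank at $h$ and $P(h)\rho=0$, then $\rho^TP(\xi)\rho=0$ for all $\xi\in\C^n$.
\item[(ii)] Let $P:\C^n\to\cS^c(\C)$ be a surjective pencil with $c\ge2$, and let $P_1,\dots,P_N$ be pencils of size less than $c$. Then there is $h$ such that $\corank P(h)=1$ and every $P_j$ has maximal rank at $h$. If $P$ is real, $h$ can be chosen real with $P(h)\succeq0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The rank of $P(h+\tau\xi)$ is constant for small $\tau$. So $\rho$ extends to a holomorphic vector $\rho(\tau)$ in its kernel. Differentiation gives $P(\xi)\rho+P(h)\rho'(0)=0$. Now multiply by $\rho^T$.

(ii) The determinant of a symmetric matrix of indeterminates is irreducible. As $P$ is surjective, $\det P$ is an irreducible form of degree $c$. Let $\mu_j$ be a nonzero minor of $P_j$ of the largest possible size, with $\mu_j=1$ if $P_j=0$. Since $\deg\mu_j<c$, the product $\mu=\mu_1\cdots\mu_N$ is not divisible by $\det P$. The points of corank one are Zariski dense in $\{\det P=0\}$, so $\mu(h)\ne0$ at one of them.

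If $P$ is real, the real points where $P$ is positive semidefinite of corank one are already Zariski dense. Indeed, $P$ is a coordinate projection in suitable real coordinates, and every singular complex symmetric matrix has the form $VV^T$ with $V\in\C^{c\times(c-1)}$.
\end{proof}

\begin{lem}\label{lem:X}
Let $G$ be nondegenerate and let $z\in\cH$.
\begin{itemize}
\item[(i)] Exactly one irreducible component $\cH_0$ of $\{\det G=0\}\subseteq\C^n$ contains $z$. It is singular at $z$ if and only if $\corank G(z)\ge2$.
\item[(ii)] The component $\cH_0$ is defined over $\R$ and contains a point $u\in S$ with $\corank G(u)=1$. Moreover, $S$ has an interior point.
\item[(iii)] The variety
\[
X=\{(x,[y])\in\cH_0\times\PP^{m-1}:G(x)y=0\}
\]
is smooth and irreducible of dimension $n-1$. If $\rho\ne0$ and $P_{G,z}(h)\rho=0$, then $h$ is the projection of a tangent vector of $X$ at $(z,[E\rho])$.
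\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{normal} and the NDC, the upper triangular entries of $D$ are part of a system of analytic coordinates at $z$. In these coordinates $\det G$ is a unit times the irreducible form $\det D$. An irreducible form is also irreducible as an analytic germ, as one sees by comparing terms of lowest degree. This proves (i). The same coordinates show that the points of $\cH$ of corank $j$, if any, form a set of dimension $n-\sigma(j)$.

(ii) Let $g_0$ be an irreducible factor of $g$ in $\R[x]$ with $g_0(z)=0$. It has a zero $u_0\in S$. The complex components of $\{g_0=0\}$ are conjugate to each other, so all of them contain $u_0$. By (i) at $u_0$ there is only one, and it is $\cH_0$.

Near $u_0$, the real submersion $D$ takes every small real symmetric value. Positive definite values give interior points of $S$. Positive semidefinite values of corank one give points $u$ as required.

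(iii) By (i), the equations $G(x)y=0$ alone define $X$ near each of its points. Their differential at $(z,E\rho)$ is
\[
(h,w)\mapsto\nabla G(z)[h]E\rho+G(z)w .
\]
The image of $G(z)$ is $\ker E^T$, and $h\mapsto P_{G,z}(h)\rho$ is surjective. So the differential is surjective, and $h$ extends to a vector in its kernel if and only if $P_{G,z}(h)\rho=0$. This applies at every point of $X$, so $X$ is smooth of pure dimension $n-1$.

The part of $X$ over the points of corank one is isomorphic to an open subset of $\cH_0$. The part over the points of corank $j\ge2$ has dimension at most $n-\sigma(j)+j-1\le n-2$. Hence $X$ is irreducible.
\end{proof}

The next lemma replaces the conics of Example~\ref{ex:smooth}. We cut the curve out of $X$ by equations that are linear in $y$. This ensures that it has only one point over $z$, which allows a polynomial kernel vector with $v(z)\neq0$.

\begin{lem}\label{lem:curve}
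Let $G$ be nondegenerate, and let $z\in\cH$ have corank at least two. Let $h\in\C^n$ satisfy $\corank P_{G,z}(h)=1$, with $h$ real if $z$ is real. Then there are an irreducible algebraic curve $Y\subseteq\C^n$ and a vector $v\in\R[x]^m$ of degree at most $(m-1)\max\{\deg G,7\}$ such that:
\begin{itemize}
\item[(a)] $Y\cap S$ is infinite;
\item[(b)] some holomorphic arc $\gamma$ in $Y$ has $\gamma(0)=z$ and $\gamma'(0)=h$;
\item[(c)] $Gv=0$ on $Y$, and $v(z)\ne0$.
\end{itemize}
\end{lem}

\begin{proof}
The hypotheses imply $n\ge3$ and $h\ne0$. Take $u$ and $X$ from Lemma~\ref{lem:X}. Let $\rho$ span $\ker P_{G,z}(h)$, put $e=E\rho$, and let the real vector $e_u$ span $\ker G(u)$. Put $\tilde z=(z,[e])$ and $\tilde u=(u,[e_u])$. By Lemma~\ref{lem:X}(iii), some pair $(h,w)$ represents a tangent vector of $X$ at $\tilde z$. If $z$ is real, we take $e$ and $w$ real.

Let $\cL$ be the real vector space of all $\alpha\in\R[x]^m$ of degree at most $7$ with
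\[
\alpha(u)^Te_u=0,\qquad \alpha(z)^Te=0,\qquad (\nabla\alpha(z)[h])^Te+\alpha(z)^Tw=0 .
\]
For $\alpha_1,\dots,\alpha_{n-2}\in\cL$, let $Q$ be the matrix with rows $\alpha_i^T$, and put
\[
\tilde Y=\{(x,[y])\in X:Q(x)y=0\}.
\]
Let $X'$ be the part of $X$ that does not lie over $\{z,\bar z,u\}$. We claim that a general element of $\cL^{n-2}$ has two properties:
\begin{itemize}
\item[(1)] the $n-2$ equations $\alpha_i(x)^Ty=0$ have independent differentials on $X$, both at $\tilde z$ and at $\tilde u$;
\item[(2)] $\tilde Y\cap X'$ is irreducible.
\end{itemize}

For (1), apply Hermite interpolation at the at most three points $z,\bar z,u$. It shows that real polynomials of degree at most $5$ have arbitrary values and gradients at $z$ and $u$, subject only to being real at real points. So in an affine chart at $\tilde z$, the differential of $\alpha(x)^Ty$ with $\alpha\in\cL$ can be any linear form that annihilates $(h,w)$ and is real if $z$ is real. At $\tilde u$ it can be any real linear form. Both tangent spaces have dimension $n-1$. Thus independence at each of the two points is a nonempty Zariski open condition on $\cL^{n-2}$.

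For (2), let $l_1,l_2,l_3$ be complex affine functions vanishing at $z,\bar z,u$, respectively, and let $\lambda$ be any vector of $m$ affine functions. The real and imaginary parts of the polynomial vector $(l_1l_2l_3)^2\lambda$ vanish to second order at all three points. So this vector lies in $\cL\otimes\C$. Given two points of $X'$, the $l_i$ can be chosen nonzero at both, and the forms $\lambda(x)^Ty$ define the Segre embedding. Hence the forms $\alpha(x)^Ty$ with $\alpha\in\cL\otimes\C$ define an injective morphism from $X'$ to a projective space. Since $n-2<\dim X'$, Theorem~\ref{thm:bertini} gives (2) for a general complex tuple. Real tuples are Zariski dense among complex ones, so the claim follows.

Fix a real tuple with (1) and (2). By (1), $\tilde Y$ is a smooth curve near $\tilde u$, near $\tilde z$, and near the conjugate of $\tilde z$. Its tangent at $\tilde z$ is spanned by $(h,w)$. The fiber of $\tilde Y$ over $z$ is the projective space of $\ker G(z)\cap\ker Q(z)$. Since $h\ne0$, this fiber contains no line through $\tilde z$. Therefore
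\begin{equation}\label{kerline}
\ker G(z)\cap\ker Q(z)=\C e .
\end{equation}
So $\tilde Y\setminus X'$ consists only of $\tilde u$, $\tilde z$ and the conjugate of $\tilde z$. None of these is isolated in $\tilde Y$. By (2), $\tilde Y$ is an irreducible curve. Its projection $Y\subseteq\C^n$ is closed, and it is an irreducible curve satisfying (b).

The equations of $\tilde Y$ are real, so its real points near $\tilde u$ form an arc. They project injectively to real points near $u$ at which $G$ is singular. As $G(u)$ has $m-1$ positive eigenvalues, these points lie in $S$. This proves (a).

Finally, the stacked matrix $J=\left[\begin{smallmatrix}G\\Q\end{smallmatrix}\right]$ has rank at most $m-1$ on $Y$, and it has rank $m-1$ at $z$ by \eqref{kerline}. Choose $m-1$ rows that are independent at $z$, and let $v$ be the vector of their signed maximal minors. Then $v$ is real, obeys the degree bound, and satisfies $v(z)\ne0$. Each entry of $Jv$ is zero or, up to sign, an $m\times m$ minor of $J$. So $Jv=0$ on $Y$, which proves (c).
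\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Apply Lemma~\ref{lem:W} with $s=\kC$, and put $\delta_0=g$. Since $\cH_s=\cH$, the polynomials $\delta_0,\dots,\delta_n$ have no common zero in $\C^n$. By the Nullstellensatz, $\sum_{i=0}^nc_i\delta_i^2=1$ for some $c_i\in\R[x]$.

The polynomial $\phi=\sum_{i=0}^n\delta_i^2$ is positive on $\R^n$. For $p\in\R[x]$, put $a_i=p+c_i(1-p\phi)$. Then
\begin{equation}\label{unity}
a_0g^2+\sum_{i=1}^na_i\delta_i^2=1 .
\end{equation}
As $p\to1/\phi$ uniformly on $S$, each $a_i$ also tends to $1/\phi$. So we can fix $p$ such that $a_0,\dots,a_n$ are positive on $S$.

Multiply \eqref{unity} by $G$ and use \eqref{id1}. This gives
\[
G=\sum_{i=1}^nW_i(a_iC_i)W_i^T+GBG+a_0g^2G,\qquad B=\sum_{i=1}^na_i\delta_iA_i^\sharp .
\]
Here $B\succ0$ on $S$, because $\delta_1,\dots,\delta_n$ have no common zero there. For small $\varepsilon>0$, both
\[
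B_1=B-\varepsilon(G^\sharp)^2\qquad\text{and}\qquad B_2=a_0G+\varepsilon\tilde g^2I_m
\]
are positive definite on $S$. Since $G(G^\sharp)^2G=g^2\tilde g^2I_m$, we have
\begin{equation}\label{Gdec}
G=\sum_{i=1}^nW_i(a_iC_i)W_i^T+GB_1G+g^2B_2 .
\end{equation}

Let $t$ be given by Lemma~\ref{lem:t} for $B_1$ and $B_2$, and put
\[
T=(t,\ a_1C_1,\ \dots,\ a_nC_n).
\]
All blocks are positive semidefinite on $S$. By \eqref{Gdec}, $G\in\cS^m\QM[T]$, so $S(T)\subseteq S$. Thus $T$ is a description of $S$. Substituting one fixed representation of $G$ into the terms $r^TGr$ raises degrees by a bounded amount. This proves (i), and it shows that $f_k(G)\le f_{k+k_1}(T)\le f_{\min}$ for all $f$ and $k$.

\medskip
(ii) We may assume $\kC\ge2$. Take $z\in\cH$ of corank $\kC$. Let $P_j$ be the kernel pencil of $T_j$ at $z$, formed with the basis matrix $E_j$. By Lemma~\ref{lem:pencil}(ii), there is $h$, real if $z$ is real, such that $\corank P_{G,z}(h)=1$ and every $P_j$ has maximal rank at $h$. Take $Y,\gamma,v$ from Lemma~\ref{lem:curve}, and put
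\[
f=v^TGv\in\QM[G]_{2k_0}.
\]
This polynomial vanishes on $Y\cap S$, so $f_{k_0}(G)=f_{\min}=0$. Since $0\ne v(z)\in\ker G(z)$ and $P_{G,z}$ is surjective, \eqref{grad} shows that $\nabla f(z)\ne0$.

Suppose $f=\sum_{i,j}r_{ij}^TT_jr_{ij}$, and consider one term, with $r=r_{ij}$. All terms are nonnegative on $S$, so this one vanishes on $Y\cap S$. As $T_j\succeq0$ there, $T_jr=0$ on $Y\cap S$. This set is infinite and $Y$ is an irreducible curve, so
\[
T_jr=0\quad\text{on all of }Y .
\]
In particular $r(z)=E_j\rho$ for some $\rho$. Differentiate $T_jr=0$ along $\gamma$ and multiply by $E_j^T$. This gives $P_j(h)\rho=0$. By Lemma~\ref{lem:pencil}(i) and \eqref{grad}, the term $r^TT_jr$ has zero gradient at $z$. The argument includes $j=0$, where it says that $r(z)=0$.

Summing over all terms gives $\nabla f(z)=0$, a contradiction. So $f\notin\QM[T]$. By Lemmas~\ref{lem:X}(ii) and \ref{lem:closed}, $f_k(T)<0$ for all $k$.

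It remains to treat Kronecker products. After $h$ was chosen, we used only that each block is positive semidefinite on $S$ and that its kernel pencil has maximal rank at $h$. We show that both properties pass from $F$ and $F'$ to $F\otimes F'$. The first is clear. For the second, \eqref{normal} gives
\[
F\otimes F'\sim\diag(F_1\otimes F_1',\ F_1\otimes D',\ D\otimes F_1',\ D\otimes D').
\]
An analytic congruence changes a kernel pencil only by a constant congruence, because $F(z)E=0$. So the kernel pencil of $F\otimes F'$ is congruent to
\[
\diag\big(F_1(z)\otimes P_{F',z},\ P_{F,z}\otimes F_1'(z),\ 0\big),
\]
which has maximal rank at $h$. \qed

\subsection{Proof of Corollary~\ref{cor:generic}}

Let $s$ be the largest integer with $s\le m$ and $\sigma(s)\le n$. By Theorem~\ref{thm:main}, it is enough to show that a generic $G$ is nondegenerate and has $\kC=s$.

Let $\hat G(x_0,x)=x_0^dG(x/x_0)$. At a fixed nonzero point of $\C^{n+1}$, the value of $\hat G$ is a surjective linear function of the complex coefficients of $G$. By generic smoothness, for $G$ outside a proper algebraic subset, $\hat G$ is transversal on $\C^{n+1}\setminus\{0\}$ to each manifold of symmetric matrices of fixed rank. The same holds for its restriction to $\{x_0=0\}\setminus\{0\}$.

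The manifold of corank $c$ has codimension $\sigma(c)$. Its tangent space at a matrix with kernel basis $E$ is $\{V:E^TVE=0\}$. So transversality means that the kernel pencils of $\hat G$ are surjective. By Euler's identity they vanish in the radial direction. Hence the NDC holds for $G$ on all of $\C^n$, and $\kC\le s$. If $s=1$ we are done.

Let $s\ge2$, so that $n\ge3$. As in Lemma~\ref{lem:X}(i), each point of the hypersurface $\{\det\hat G=0\}\subseteq\PP^n$ lies on only one component. Any two hypersurfaces in $\PP^n$ meet, so this one is irreducible. Therefore $\cH=\{\det G=0\}$.

The cone $\{\corank\hat G\ge s\}\subseteq\C^{n+1}$ contains $0$. It is the preimage of a subvariety of codimension $\sigma(s)$ in a vector space, so its dimension is at least $n+1-\sigma(s)$. By transversality, its intersection with $\{x_0=0\}$ has dimension at most $n-\sigma(s)$. So it contains a point with $x_0=1$, and $\kC=s$. \qed

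\subsection{Proof of Theorem~\ref{thm:real}}

(i) Apply Lemma~\ref{lem:W} with $s=\kR$. Summing \eqref{id1} gives
\[
\Delta G=\sum_{i=1}^nW_iC_iW_i^T+GBG,\qquad\Delta=\sum_{i=1}^n\delta_i^2,\qquad B=\sum_{i=1}^n\delta_iA_i^\sharp ,
\]
where $\Delta>0$ and $B\succ0$ on $S$. Let $t$ be given by Lemma~\ref{lem:t} for $\Delta$ and $B$. Put
\[
T=(t,C_1,\dots,C_n),\qquad G'=\diag(\Delta G,\,t).
\]
Then $S(G')=S$, the module $\QM[G']$ is Archimedean, and $G'\in\cS^{m+1}\QM[T]$. Hence $T$ is a description of $S$ and $\QM[G']\subseteq\QM[T]$. By Theorem~\ref{thm:HN}, it suffices to show that an objective which is regular for $G$ is regular for $G'$.

Let $u$ be a minimizer, with multiplier $\Lambda=E\Theta E^T$. Since $t(u)>0$, we have $P_{G',u}=\Delta(u)P_{G,u}$. So the NDC and strict complementarity hold for $G'$, with multiplier $\diag(\Lambda/\Delta(u),0)$.

Let $P_{G,u}(h)=0$. Then $\langle\Lambda,G(u)\rangle=\langle\Lambda,\nabla G(u)[h]\rangle=0$. By the product rule, the first term of \eqref{sosc} is the same for $G'$ as for $G$. So is the second term, because
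\[
\nabla(\Delta G)(u)[h]\,E=\Delta(u)\,\nabla G(u)[h]\,E,\qquad(\Delta G)(u)^\dagger=G(u)^\dagger/\Delta(u).
\]
This proves (i).

\medskip
(ii) We may assume $\kR\ge2$. Let $T$ be a description of smaller block size, and write $P=P_{G,u}$ and $P_j=P_{T_j,u}$. If $\xi$ is real and $P(\xi)\succ0$, then \eqref{normal} gives $G(u+\tau\xi)\succ0$ for small $\tau>0$. So $S$ has an interior point, and $T_j(u+\tau\xi)\succeq0$ implies $P_j(\xi)\succeq0$. Since $P$ is surjective, it follows by continuity that $P(\xi)\succeq0$ implies $P_j(\xi)\succeq0$.

Take a real $h$ from Lemma~\ref{lem:pencil}(ii). Each $P_j(h)$ is positive semidefinite and has maximal rank. Its positive eigenvalues stay positive near $h$ and the rank cannot increase, so $P_j\succeq0$ on a real neighborhood of $h$. On the other hand, $P(h)$ is singular and $P$ is surjective. So this neighborhood contains a point $\xi$ with $P(\xi)\not\succeq0$. Choose $\Theta\succ0$ with $\langle\Theta,P(\xi)\rangle<0$, and put
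\[
f=\langle E\Theta E^T,G(x)\rangle+\|x-u\|^2\in\QM[G].
\]
Its only minimizer is $u$, with value $0$ and multiplier $E\Theta E^T$. The first term of \eqref{sosc} is twice the squared norm of the direction, and the second is nonnegative. So $f$ is regular.

If $f\in\QM[T]$, every term of a representation vanishes at $u$. Then \eqref{grad} writes $\nabla f(u)[\xi]$ as a sum of numbers $\rho^TP_j(\xi)\rho\ge0$ with real $\rho$. But $\nabla f(u)[\xi]=\langle\Theta,P(\xi)\rangle<0$. So $f\notin\QM[T]$, and Lemma~\ref{lem:closed} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

We first show that $a_1,\dots,a_n$ in \eqref{unity} can be taken to be sums of squares, with all of $a_0,\dots,a_n$ still positive on $S$. Approximate $1/\phi$ on the compact set $S\cup(\cH\cap\R^n)$, so that the $a_i$ are positive there. Theorem~\ref{thm:pos}(i), applied to $-g^2$, gives
\[
a_i=q_i-q_i'g^2\qquad(i=1,\dots,n)
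\]
with sums of squares $q_i,q_i'$. Then $q_i>0$ on $S$, and $q_0g^2+\sum_{i=1}^nq_i\delta_i^2=1$ for some $q_0\in\R[x]$.

Choose $\eta>0$ such that $\omega=1-\eta g^2$ is positive on $S$. Replace the $a_i$ by
\[
a_0=\omega^{2M}q_0+\eta\sum_{j=0}^{2M-1}\omega^j,\qquad a_i=\omega^{2M}q_i\quad(i=1,\dots,n).
\]
Identity \eqref{unity} still holds, since $\eta g^2\sum_{j<2M}\omega^j=1-\omega^{2M}$. On $S$ we have $a_0\ge\omega^{2M}(q_0+2M\eta)$, which is positive for large $M$.

Construct $T$ from these $a_i$ as in the proof of Theorem~\ref{thm:main}(i). By \eqref{id2}, $a_iC_i\in\cS^{\kC}\QM[G]$. By Theorem~\ref{thm:pos}(ii), $t\in\QM[G]$. So $\QM[T]\subseteq\QM[G]$, and equality follows.

Now let $G$ be nondegenerate. By Lemma~\ref{lem:X}(i), $\cH$ is nonsingular if and only if $\kC=1$. In that case $T$ consists of $n+1$ scalar generators. Conversely, finitely many scalar generators of $\QM[G]$ form a description of $S$. It is lossless by Lemma~\ref{lem:closed}, so $\kC=1$ by Theorem~\ref{thm:main}(ii). \qed

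\section{Conclusions}\label{sec:con}

For a nondegenerate polynomial matrix inequality, the block size that the Moment-SOS hierarchy needs depends on what is to be preserved. Scalar inequalities are enough for asymptotic convergence. Finite convergence for all regular objectives needs exactly the largest corank on the feasible set. Preserving every case of finite convergence needs exactly the largest corank on the complex Zariski closure of the boundary.

Two matters are not settled here. We give no bound on the degrees of the new blocks or on the shift $k_1$, so smaller blocks need not lead to smaller semidefinite programs. Also, when $\cH\cap\R^n$ is unbounded, we have not determined the block size needed for the equality $\QM[T]=\QM[G]$.

\end{document}
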